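\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,sectsty}
\usepackage[margin=1in]{geometry}
\allsectionsfont{\centering\mdseries\scshape}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{alemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\wto}{\overset{w}{\rightarrow}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large BOOTSTRAPPING DIFFUSION VOLATILITY WITH LEVERAGE:\\[4pt] A THRESHOLD AT THREE FACTORS}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
\textsc{Abstract}
\end{center}

\begin{quote}\small
The wild bootstrap gives asymptotically exact tests under non-stationary stochastic volatility, but it fails under leverage. We ask whether any bootstrap is valid under leverage for all continuous functionals of the partial sums of the errors and of their squares. In our model the limiting covariance matrix of the errors is driven by $d$ factors, which can be read off that matrix and follow a time-homogeneous, non-degenerate diffusion with unknown coefficients. The answer depends on $d$. For $d\le3$ we construct a `splicing' bootstrap, which exchanges blocks of observations that start, and also end, at nearly equal factor values. If the matching tolerance vanishes more slowly than the error in the estimated factors, its $p$-values, with random tie-breaking, are asymptotically uniform. Neither the leverage nor the factor drift is estimated. The local power of the resulting CUSUM and detrended Dickey--Fuller tests approaches one as the alternative moves away and the number of exchanges grows. For $d\ge4$ and leverage of full rank, we prove that every bootstrap which is valid in this sense for all drifts of a discretely sampled diffusion asymptotically returns the original partial sums, so that its tests have no local power. The same holds for $d\ge2$ if the bootstrap keeps the volatility path fixed, and for every $d$ if the drift may depend on time.

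\medskip
\noindent\textsc{Keywords:} Bootstrap; Leverage; Non-stationary stochastic volatility; Random limit measures; Intersection local time.

\medskip
\noindent\textsc{JEL Classification:} C12, C32.
\end{quote}

\section{Introduction}

\textsc{This paper asks} when the bootstrap can be used for inference on the mean of a time series whose volatility is persistent, random and correlated with past errors. Such correlation, known as leverage, is a standard feature of asset returns. When volatility is persistent, it enters the limit distributions of test statistics; see Hansen (1995) and Cavaliere and Taylor (2009).

Boswijk, Cavaliere, Georgiev and Rahbek (2021) [BCGR] work under conditions that exclude leverage. They show that the wild bootstrap then reproduces the limit law of the partial sums of the errors and squared errors, conditionally on the volatility path. A single resampling scheme thus yields asymptotically exact tests for a whole class of statistics. They leave open how to bootstrap under leverage, and they name multivariate volatility as a second direction for research.

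A simple case shows where the difficulty lies. Let the partial sums converge to $M$, where
\[
\dd M=e^{X/2}\dd B_1,\qquad \dd X=b(X)\dd u+\dd B_2,\qquad u\in[0,1],
\]
and the Brownian motions $B_1,B_2$ have correlation $\rho\ne0$. Given the path of the log-variance $X$, the mean of $M$ is $\rho\int e^{X/2}(\dd X-b(X)\dd u)$. Conditioning on the volatility therefore does not remove the drift $b$. Nor can $b$ be estimated consistently, because different drifts give equivalent laws on $[0,1]$.

Our solution changes the volatility path in a way that no drift can detect. Suppose that $X(u_1)=X(u_3)$ and $X(u_2)=X(u_4)$ for some $u_1<u_2<u_3<u_4$. Exchanging the stretches $[u_1,u_2]$ and $[u_3,u_4]$ gives another continuous path. Each error travels with its own volatility shock, so leverage is retained, and the likelihood of every drift is formally unchanged. We call this operation a \emph{splice}. It requires the factor path to intersect itself, which a Brownian path does in dimensions one, two and three only (Dvoretzky, Erd\H{o}s and Kakutani, 1950).

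We prove that this threshold governs the bootstrap problem itself. Let volatility be driven by a $d$-dimensional, time-homogeneous, non-degenerate diffusion that is identified by the spot covariance matrix of the errors. Call a bootstrap valid if its $p$-values, with random tie-breaking, are asymptotically uniform for every continuous statistic.

For $d\le3$, random splicing at approximate matches of the estimated factors is valid, provided the estimation error is small relative to the matching tolerance (Theorem \ref{th:valid}). It gives tests for a break in an unknown mean, and for a unit root around an unknown trend, whose local power can be arbitrarily close to one (Theorem \ref{th:power}). For $d\ge4$ and leverage of full rank, a bootstrap of any design that is valid for all drifts of the sampled diffusion can only return the original partial sums (Theorem \ref{th:no}). Thus, if each asset has its own leveraged volatility factor with unknown drift, a useful general-purpose bootstrap exists for three assets and not for four. Theorem \ref{th:no} also shows that time homogeneity cannot be dropped, and that for $d\ge2$ the volatility path has to be resampled.

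Earlier methods that accommodate endogenous volatility change the statistic. They standardize by estimated volatility or apply a time change; see Hansen (1995), Choi, Jacewitz and Park (2016) and Ibragimov, Kim and Skrobotov (2020). Beare (2018) uses standardization for unit root tests and obtains the standard limits in the absence of deterministic trends. Heinrichs and Mies (2026) give a conservative self-normalized change point test for a non-random variance profile. We know of no published bootstrap that reproduces leverage without a parametric model for the drift.

Several ingredients of our construction are known. For Markov chains on a countable space, the exchange of two blocks with common endpoints appears in Diaconis and Freedman (1980). Kandel, Matias, Unger and Winkler (1996) turn it into a sampling algorithm, and Besag and Mondal (2013) base exact tests on the conditional law given the transition counts. Matching blocks by their ends is the idea of Carlstein \emph{et al.}\ (1998), and our preliminary run is the device of Besag and Clifford (1989). Pemantle, Peres, Pitman and Yor (2001) observe that the occupation measure of Brownian motion determines the path for $d\ge4$ but not for $d=3$; for $d=1$ see Warren and Yor (1998). Our moment bounds follow the usual method for intersection local times (Geman, Horowitz and Rosen, 1984; Rosen, 1987).

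What has to be added here is that splicing at the exceptional times of self-intersection preserves the law of a general diffusion, that it can be iterated using noisy discrete data, and that no other scheme succeeds when those times are absent.

\subsection*{Structure of the paper}

Section \ref{s:setup} gives the model and two running examples. Section \ref{s:boot} defines validity and describes the algorithm. Section \ref{s:main} contains the results, and Section \ref{s:end} concludes. The proofs are in the appendix.

\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm, the length of an interval or the total mass of a measure, and $\|\cdot\|$ for the supremum norm on $[0,1]$. Skorokhod spaces on $[0,1]$ are denoted by $\mathscr{D}$. The symbols $\wto$ and $\pto$ denote weak convergence and convergence in probability. The bootstrap probability and expectation are $P^*$ and $E^*$. As in Cavaliere and Georgiev (2020), $Y_n^*\overset{w^*}{\rightarrow}_wY|Y^\circ$ means that $E^*f(Y_n^*)\wto E(f(Y)|Y^\circ)$ for all bounded continuous $f$. Finally, $\Phi$ is the standard normal cdf and $\varphi_r$ is the $N(0,rI_d)$ density.

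\section{Set-up and preliminaries}\label{s:setup}

\subsection{Model and hypotheses of interest}

We observe $y_1,\dots,y_n\in\R^m$. Under the reference null hypothesis $y_t=\varepsilon_t$, where $\varepsilon_t$ is a triangular array of errors. As in BCGR, statistics are functionals of
\[
M_n(u):=n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}y_t,\qquad U_n(u):=n^{-1}\sum_{t=1}^{\lfloor nu\rfloor}y_ty_t',\qquad u\in[0,1].
\]
We write $M_n^\varepsilon,U_n^\varepsilon$ for the same processes built from the errors. Both examples below allow an unknown mean $\mu$.

\medskip
\noindent\textsc{Example 1 (CUSUM test).} For a unit vector $e$ and $\lambda\in(0,1)$, let
\begin{equation}\label{eq:break}
y_t=\mu+cn^{-1/2}e\,\I\{t>n\lambda\}+\varepsilon_t .
\end{equation}
The hypothesis $c=0$ is rejected for large values of $CS_n:=n^{-1/2}\max_t|\sum_{i\le t}(y_i-\bar y)|$. This statistic does not depend on $\mu$. For $\mu=0$ it equals $\sup_u|M_n(u)-uM_n(1)|+o_p(1)$.

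\medskip
\noindent\textsc{Example 2 (unit root test with a linear trend).} Let $y_t$ be the first difference of a trending autoregression:
\begin{equation}\label{eq:ur}
y_t=\mu+\Delta\zeta_t,\qquad\zeta_t=(1-c/n)\zeta_{t-1}+\varepsilon_t,\qquad\zeta_0=0 .
\end{equation}
Select one coordinate, and let $DF_n$ be $n$ times the coefficient on $\sum_{i<t}y_i$ in the regression of $y_t$ on this variable, a constant and $t$. The hypothesis $c=0$ is rejected for large values of $-DF_n$. Again $\mu$ drops out. For $\mu=0$ we have $DF_n=DF(M_n,U_n)+o_p(1)$, where
\begin{equation}\label{eq:df}
DF(Y,V):=\frac{\frac12(Y(1)^2-V(1))-\int_0^1\mathcal{P}Y\,\dd Y}{\int_0^1(Y-\mathcal{P}Y)^2\dd u}
\end{equation}
and $\mathcal{P}$ is the $L^2$ projection on affine functions.\hfill$\square$

\subsection{Diffusion volatility with leverage}

The limit model is the process $Z:=(X,M)$ in $\R^d\times\R^m$ given by
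\begin{equation}\label{eq:sde}
\dd X=b(X)\dd u+a(X)\dd W,\qquad \dd M=\sigma(X)\dd W,\qquad Z(0)=(x_0,0),
\end{equation}
where $W$ is a standard Brownian motion in $\R^{d+m}$. Put $A:=aa'$, $\Sigma:=\sigma\sigma'$, $C:=a\sigma'$ and $V(u):=\int_0^u\Sigma(X(v))\dd v$. The $d\times m$ matrix $C$ measures leverage.

\begin{assumption}\label{as:model}
The functions $b,a,\sigma$ are locally Lipschitz and $X$ does not explode on $[0,1]$. The matrix $\bigl(\begin{smallmatrix}A&C\\C'&\Sigma\end{smallmatrix}\bigr)$ is positive definite everywhere. There is a known locally Lipschitz map $H$, defined on the positive definite matrices, such that $H(\Sigma(x))=x$ for all $x$.
\end{assumption}

Only $H$ is known. For $d=m=1$ and $H=\log$, the assumption covers the limits of both leading examples of BCGR, now with any correlation $\rho\in(-1,1)$. These are the log-normal stochastic volatility model and the GARCH diffusion of Nelson (1990). For $d=m$, with $H$ taking logarithms of the diagonal, it covers $m$ series that each have their own log-variance.

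Let $\hat x_1,\dots,\hat x_n$ be estimates of the factors, computed from the data. Put $\hat X_n(u):=\hat x_{\lfloor nu\rfloor+1}$ for $u<1$ and $\hat X_n(1):=\hat x_n$. Let $\delta_n\to0$ be a positive tolerance.

\begin{assumption}\label{as:data}
The data and $Z$ can be defined on one probability space in such a way that $\|M_n^\varepsilon-M\|+\|U_n^\varepsilon-V\|\pto0$ and $\|\hat X_n-X\|=o_p(\delta_n)$.
\end{assumption}

The leading case is the \emph{sampled design}, $\varepsilon_t:=n^{1/2}\{M(t/n)-M((t-1)/n)\}$. To estimate the factors, divide the sample into consecutive windows and set $\hat x_t:=H(\hat\Sigma_t)$, where $\hat\Sigma_t$ is the sample covariance matrix of the window containing $t$. Set $\hat x_t:=0$ if this matrix is singular. These estimates do not depend on $\mu$.

\begin{lemma}\label{le:proxy}
Under Assumption \ref{as:model}, consider the sampled design with window lengths between $n^{1/2}$ and $3n^{1/2}$ and with $\delta_n=n^{-1/5}$. Then Assumption \ref{as:data} holds under the null hypothesis and under \eqref{eq:break} and \eqref{eq:ur}.
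\end{lemma}

\begin{remark}
Any error array with $(M_n^\varepsilon,U_n^\varepsilon)\wto(M,V)$ is covered if the tuning sequences vanish slowly enough. An example is near-integrated GARCH with skewed innovations and a limit of the form \eqref{eq:sde}. Indeed, take a Skorokhod representation. Windows containing a fraction of order $h$ of the sample estimate $\Sigma(X)$ up to its oscillation over the window and a term $o_p(1)/h$. Let $h\to0$ slowly, and then $\delta_n\to0$ slowly. In this generality the admissible rates depend on the array.\hfill$\square$
\end{remark}

\section{Bootstrap under leverage}\label{s:boot}

\subsection{Validity for all statistics}

By a \emph{bootstrap} we mean any rule that generates a random element $(M_n^*,U_n^*)$ of $\mathscr{D}$ from the data and from independent auxiliary randomness. The probability $P^*$ conditions on the data, and possibly on part of the auxiliary randomness. A \emph{statistic} is a real Borel function $\tau$ on $\mathscr{D}$ that is a.s.\ continuous at $(M,V)$. Its $p$-value is
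\begin{equation}\label{eq:p}
p_n^*:=P^*\bigl(\tau(M_n^*,U_n^*)+\xi^*\ge\tau(M_n,U_n)+\xi\bigr),
\end{equation}
where $\xi,\xi^*$ are independent $N(0,1)$ variables, independent of everything else, and $\xi$ is held fixed under $P^*$.

The variables $\xi,\xi^*$ break ties, which arise because a bootstrap may return the original sample. Replacing $\tau$ by a large multiple makes the perturbation as small as desired. Since $\Phi$ is Lipschitz, terms that are $o_p(1)$ in the original and bootstrap statistics change $p_n^*$ by $o_p(1)$.

\begin{definition}
A bootstrap is \emph{valid} for a given error array if, under the null hypothesis, $p_n^*\wto U(0,1)$ for every statistic $\tau$. It is \emph{degenerate} if, under the null hypothesis, $\|M_n^*-M_n\|+\|U_n^*-U_n\|\pto0$.
\end{definition}

This is unconditional validity in the sense of Cavaliere and Georgiev (2020), required of all statistics at once. It allows the limit bootstrap measure to be random. A degenerate bootstrap is valid, but its $p$-values are asymptotically the random number $\Phi(-\xi)$.

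\subsection{The splicing bootstrap}

Let $k(x):=\max(1-|x|,0)$ and fix a run length $T>0$. The algorithm permutes the pairs $(\hat x_t,y_t)$, so each observation keeps its factor estimate. In the following description, subscripts refer to positions in the current ordering. One \emph{step} has three parts.

\begin{enumerate}
\item Draw independent $U(0,1)$ variables $v_1,\dots,v_4$. Do nothing unless $v_1<v_2<v_3<v_4$.
\item Set $t_i:=\lfloor nv_i\rfloor$ and accept the draw with probability
\[
(v_3-v_1)(v_4-v_2)\;k\Bigl(\frac{\hat x_{t_3+1}-\hat x_{t_1+1}}{\delta_n}\Bigr)\;k\Bigl(\frac{\hat x_{t_4+1}-\hat x_{t_2+1}}{\delta_n}\Bigr).
\]
\item If the draw is accepted, exchange the block $t_1+1,\dots,t_2$ with the block $t_3+1,\dots,t_4$. The order within each block, and within the stretch between them, is kept.
\end{enumerate}

A \emph{run} consists of $\lfloor T\delta_n^{-2d}\rfloor$ steps. First apply one preliminary run to the data. Each bootstrap sample is then produced by an independent run that starts from the outcome of the preliminary run. The processes $M_n^*,U_n^*$ are computed from that sample, and $P^*$ conditions on the data and on the preliminary run.

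The weight $(v_3-v_1)(v_4-v_2)$ discourages splices of very short blocks. We use it to keep the number of accepted draws bounded in probability.

\section{Validity of the bootstrap}\label{s:main}

\subsection{At most three factors}

\begin{theorem}\label{th:valid}
Let $d\le3$ and let Assumptions \ref{as:model} and \ref{as:data} hold with $y_t=\varepsilon_t$. For every $T>0$ the splicing bootstrap is valid. Moreover,
\[
(M_n^*,U_n^*)\overset{w^*}{\rightarrow}_w(M,V)\,|\,Z^\circ ,
\]
where $Z^\circ$ has the same law as $Z$ and is obtained from $Z$ by finitely many random splices.
\end{theorem}

In Theorem 1 of BCGR the conditioning element is the volatility path. Here it is a randomly spliced copy of the whole limit process. The proof shows that the algorithm converges to a jump process on path space which is reversible with respect to the law of $Z$, whatever $b$, $a$ and $\sigma$ may be.

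\begin{remark}
The influence of the preliminary run on the limit bootstrap measure disappears as $T\to\infty$. By the spectral theorem for the reversible semigroup, $E(f(Z)|Z^\circ)$ converges in $L^2$ to the expectation of $f(Z)$ given the events that are invariant under splicing. These events include those determined by $Z(1)$ and by the occupation measure of $X$.\hfill$\square$
\end{remark}

\noindent\textsc{Examples 1 and 2 (cont'd).} With the window estimates, neither the random permutation nor the statistics depend on $\mu$. Hence, for $d\le3$, both bootstrap tests have asymptotically exact size for every $\mu$.\hfill$\square$

\subsection{Power considerations}

Validity alone does not show that the bootstrap moves the data enough to be useful. The next result does.

\begin{theorem}\label{th:power}
Let $d\le3$ and $\alpha\in(0,1)$. Consider the splicing bootstrap test based on $CS_n$ under \eqref{eq:break}, or on $-DF_n$ under \eqref{eq:ur}. If Assumptions \ref{as:model} and \ref{as:data} hold for every $c>0$, then
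\[
\lim_{T\to\infty}\ \liminf_{c\to\infty}\ \liminf_{n\to\infty}P(p_n^*\le\alpha)=1 .
\]
\end{theorem}

The tests therefore detect breaks of order $n^{-1/2}$ and roots at a distance of order $n^{-1}$ from unity. These are the same rates as under constant volatility.

\begin{remark}
A permutation leaves $M_n(1)$ and $U_n(1)$ unchanged. The splicing bootstrap is thus valid but powerless for the $t$-test of a hypothesis on $\mu$. It is designed for problems in which $\mu$ is a nuisance parameter.\hfill$\square$
\end{remark}

\subsection{Four or more factors}

Fix $(b_0,a,\sigma,x_0)$ satisfying Assumption \ref{as:model}. Let $\mathcal{B}$ be the set of drifts $b_0+\beta$ with $\beta$ Lipschitz and compactly supported. We say that leverage has \emph{full rank} if $C(x)$ has rank $m$ for every $x$. This means that every non-zero linear combination of the errors is correlated with some factor. For $d=m=1$ it says that the correlation never vanishes.

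\begin{theorem}\label{th:no}
Let leverage have full rank, and let a bootstrap be valid in the sampled design for every drift in $\mathcal{B}$. Then it is degenerate under $b_0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d\ge4$;
\item[(b)] $d\ge2$ and the bootstrap keeps the volatility path, in the sense that $\|U_n^*-U_n\|\pto0$;
\item[(c)] $d\ge1$ and the bootstrap is also valid for all drifts $b_0(x)+\beta(u,x)$ with $\beta$ Lipschitz and compactly supported.
\end{enumerate}
In each case, $P(p_n^*\le\alpha)\to\alpha$ for every statistic, every $\alpha\in(0,1)$ and every sequence of alternatives that is contiguous to the null with drift $b_0$. Such alternatives include \eqref{eq:break} with $\mu=0$ and any $c$.
\end{theorem}

The bootstrap in Theorem \ref{th:no} is arbitrary and may use knowledge of $b_0,a,\sigma$ and $x_0$. Validity forces the original and bootstrap paths to assign the same likelihood to every drift. The proof shows that, in the three cases, this leaves nothing to resample. Combining the theorems gives the threshold.

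\begin{corollary}\label{co:iff}
Consider the sampled design under Assumption \ref{as:model}, with leverage of full rank, and let $\alpha\in(0,1)$. The following are equivalent:
\begin{enumerate}
\item[(i)] some bootstrap is valid for every drift in $\mathcal{B}$ and gives, under $b_0$, a level-$\alpha$ test with asymptotic power above $\alpha$ against some alternative \eqref{eq:break} with $\mu=0$;
\item[(ii)] $d\le3$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem \ref{th:no} concerns schemes that serve all statistics, as the wild bootstrap does without leverage. It does not exclude methods built for one particular statistic, conservative methods, or methods that restrict the drift to a parametric family.\hfill$\square$
\end{remark}

\section{Conclusions}\label{s:end}

For non-degenerate diffusion volatility with identified factors, unknown time-homogeneous drift and leverage of full rank, we have determined when a general-purpose bootstrap with local power exists. It does so exactly when the factor path intersects itself, that is, with at most three factors. In that case it suffices to rearrange the observed sample.

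Our results are pointwise in the data generating process, and they do not cover volatility jumps or factors that cannot be recovered from the covariance matrix. We have not studied finite-sample performance or the choice of $T$ and $\delta_n$. Close matches become rare as $d$ grows, so large samples may well be needed when $d=3$.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

\subsection{Preliminaries}

The letter $K$ denotes finite positive constants that may change from line to line.

\medskip
\noindent\emph{Localization.} Compose $b,a,\sigma$ with the projection on the ball of radius $R>|x_0|$. The new coefficients are bounded, Lipschitz and uniformly elliptic, and the new solution equals $Z$ on $\{\|X\|<R\}$. We call this the \emph{bounded case}. In the bounded case $X$ has a continuous transition density $p_r(x,y)$ with
\begin{equation}\label{eq:gauss}
K^{-1}\varphi_{r/K}(y-x)\le p_r(x,y)\le K\varphi_{Kr}(y-x),\qquad0<r\le2 .
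\end{equation}
See Aronson (1968); since $A$ is Lipschitz, the generator has a divergence form with bounded coefficients.

\medskip
\noindent\emph{The law of $M$ given $X$.} Put $\Lambda:=\Sigma-C'A^{-1}C$, which is positive definite. We can write
\begin{equation}\label{eq:dec}
M=\int C'A^{-1}(\dd X-b\,\dd u)+M^\perp,\qquad M^\perp=\int\Lambda^{1/2}\dd W^\perp ,
\end{equation}
with coefficients evaluated at $X$. By L\'evy's theorem, $W^\perp$ and $W^X:=\int A^{-1/2}(\dd X-b\,\dd u)$ are independent Brownian motions. By pathwise uniqueness, $X$ is a function of $W^X$. Hence, given $X$, the first term in \eqref{eq:dec} is fixed, and $M^\perp$ is a centred Gaussian process with independent increments and variance $\int\Lambda(X)\dd u$.

\begin{proof}[Proof of Lemma \ref{le:proxy}]
It suffices to treat the bounded case. Both $\varepsilon_t$ and $\varepsilon_t\varepsilon_t'-n\{V(t/n)-V((t-1)/n)\}$ are martingale differences with bounded moments of every order. Continuity of $M$ and Doob's inequality give the first part of Assumption \ref{as:data}.

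By Burkholder's inequality, the window averages of these differences have $L^{12}$ norm $O(n^{-1/4})$. So does the oscillation of $X$ over a window. There are at most $n^{1/2}$ windows, so the maxima are $O_p(n^{-1/4+1/24})=o_p(n^{-1/5})$. Apart from $\mu$, the alternatives change $y_t$ by $O_p(n^{-1/2})$ uniformly in $t$, and hence change $\hat\Sigma_t$ by the same order. Finally, $H$ is locally Lipschitz.
\end{proof}

\noindent\emph{Splices.} Let $Q:=\{q=(u_1,\dots,u_4):0\le u_1\le\dots\le u_4\le1\}$. A point $q$ cuts $[0,1)$ into five intervals, which we rearrange in the order $1,4,3,2,5$. Let $\pi_q$ map each new position to the corresponding old one. For a path $z$, let $S_qz$ be the path that starts at $z(0)$ and runs through the increments of $z$ in the new order. The splice is undone by
\[
\bar q:=(u_1,\;u_1+u_4-u_3,\;u_1+u_4-u_2,\;u_4).
\]
For a \emph{word} $w=(q_1,\dots,q_j)$, put $\pi_w:=\pi_{q_1}\circ\dots\circ\pi_{q_j}$ and $S_w:=S_{q_j}\cdots S_{q_1}$. We write $w_n\to w$ if the lengths eventually agree and the letters converge. If also $\|z_n-z\|\to0$ with $z$ continuous, then
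\begin{equation}\label{eq:cont}
\|S_{w_n}z_n-S_wz\|\to0 .
\end{equation}
Call $q$ \emph{admissible} for a continuous path $x$ if $x(u_1)=x(u_3)$ and $x(u_2)=x(u_4)$. Call a word admissible if each letter is admissible for the path produced by the preceding letters. For an admissible word, $S_wx=x\circ\pi_w$ on $[0,1)$.

\subsection{The measure of self-intersections}

From here to the end of Section \ref{s:pf12}, $d\le3$. Put $k_\delta:=\delta^{-d}k(\cdot/\delta)$. For a measurable path $x$, define measures on $\{0\le s<t\le1\}$ by
\[
\ell_\delta^x(\dd s,\dd t):=k_\delta(x(t)-x(s))\,\dd s\,\dd t,\qquad\nu_\delta^x:=(t-s)\,\ell_\delta^x,
\]
and a measure on $Q$ by
\[
N_\delta^x(\dd q):=\I\{u_1<u_2<u_3<u_4\}\,\nu_\delta^x(\dd u_1,\dd u_3)\,\nu_\delta^x(\dd u_2,\dd u_4).
\]
We omit the superscript when $x=X$.

\begin{alemma}\label{le:mom}
In the bounded case, let the interval $I$ lie to the left of the interval $J$. For every integer $j\ge1$, uniformly in $\delta$ and $x_0$,
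\[
\|\ell_\delta(I\times J)\|_{L^j}\le K_j(|I||J|)^{1-d/4}.
\]
As $\delta\to0$, $\ell_\delta(I\times J)$ converges in every $L^j$ to a limit $\ell_0(I\times J)$.
\end{alemma}

\begin{proof}
Let $\Psi(z)$ be the density of $(X(t_i)-X(s_i))_{i\le j}$ at $z\in\R^{dj}$, integrated over $(s_i,t_i)\in I\times J$. Then
\begin{equation}\label{eq:psi}
E\prod_{i\le j}\ell_{\delta_i}(I\times J)=\int\Psi(z)\prod_{i\le j}k_{\delta_i}(z_i)\,\dd z .
\end{equation}
By \eqref{eq:gauss}, the joint density of $X$ at $2j$ distinct times is at most $K^{2j}$ times that of a Brownian motion $B$ with variance $K$. So $\Psi\le K^{2j}\Psi^B$, where $\Psi^B$ is the same function for $B$.

The increments of $B$ backwards from the right end of $I$, its increments forwards from the left end of $J$, and its increment $Y$ over the gap are independent. Therefore
\[
\Psi^B(z)=E\int F_{|I|}(x)\,F_{|J|}\bigl(x+z-(Y,\dots,Y)\bigr)\,\dd x ,
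\]
where $F_r$ is the joint density at $j$ times of $B$ started at zero, integrated over $[0,r]^j$. Put $G_r:=\int_0^r\varphi_{Ku}\dd u$. Ordering the times bounds $F_r$ by a sum of $j!$ products of $j$ factors $G_r$, evaluated at successive differences. Hence $\|F_r\|_{L^2}\le j!\,\|G_r\|_{L^2}^j$, and because $d<4$,
\[
\|G_r\|_{L^2}^2=\int_0^r\!\!\int_0^r\varphi_{K(u+v)}(0)\,\dd u\,\dd v\le Kr^{2-d/2}.
\]
The Cauchy--Schwarz inequality now gives the moment bound.

Translations are continuous in $L^2$, so $\Psi^B$ is continuous. Write $\Psi(z)$ as the integral, over the times and over $x$, of the joint density of $(X(s_i),X(t_i))_{i\le j}$ at $(x,x+z)$. The integrand is continuous in $z$. It is dominated by a multiple of its Brownian counterpart, which is continuous in $z$ and has a continuous integral. By the generalized dominated convergence theorem, $\Psi$ is continuous. Then \eqref{eq:psi} with $j=2$ shows that $\ell_\delta(I\times J)$ is Cauchy in $L^2$. The moment bounds extend this to every $L^j$.
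\end{proof}

\begin{alemma}\label{le:reg}
Every subsequence of $(\delta_n)$ has a further subsequence along which, almost surely, the following hold for both $\delta=\delta_n$ and $\delta=3\delta_n$:
\begin{enumerate}
\item[(R1)] $\ell_\delta$ converges vaguely on $\{0\le s<t\le1\}$ to a measure $\ell$ that gives no mass to any horizontal or vertical line;
\item[(R2)] $\lim_{\epsilon\to0}\limsup_n\sup_{v\in[0,1]}\ell_\delta\{s\le v\le t,\ t-s\le\epsilon\}=0$.
\end{enumerate}
\end{alemma}

\begin{proof}
By localization and a diagonal argument we may assume the bounded case. Choose a subsequence along which $\ell_\delta(I\times J)\to\ell_0(I\times J)$ a.s.\ for all intervals with dyadic endpoints. Approximation by step functions gives vague convergence to a Radon measure $\ell$.

Let $I_i:=[(i-1)2^{-j},(i+1)2^{-j}]$ for $0<i<2^j$, and let $J_i$ be the part of $[0,1]$ to the right of $I_i$. For fixed $\epsilon$ and large $j$, every segment $\{v\}\times[v+\epsilon,1]$ lies in the relative interior of some $I_i\times J_i$. Its $\ell$-mass is thus at most $\max_i\ell_0(I_i\times J_i)$. By Lemma \ref{le:mom}, this maximum has eighth moment at most $K2^j2^{-2j}\to0$. Horizontal lines are treated in the same way. This proves (R1).

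Let $\varrho_j(\delta)$ be the maximum of $\ell_\delta(I\times J)$ over dyadic intervals $I,J$ of length $2^{-j}$ such that $J$ is the first or second interval after $I$. Lemma \ref{le:mom} gives $E\varrho_j(\delta)^4\le K2^{-j}$, including for $\delta=0$. By dominated convergence, $E\sum_j|\varrho_j(\delta)-\varrho_j(0)|\to0$. Along a further subsequence the sum tends to zero a.s., and $\sum_j\varrho_j(0)<\infty$ a.s. For any $v$, the pairs with $s\le v\le t$ and $2^{-j}<t-s\le2^{1-j}$ lie in at most five of these squares. Summing over large $j$ proves (R2).
\end{proof}

From now on we work along such a subsequence, and we call a continuous path \emph{regular} if it satisfies (R1) and (R2). The next lemma is deterministic. It therefore applies to splices that depend on the whole sample.

\begin{alemma}\label{le:stab}
Let $x$ be regular, let $\|x_n-x\|=o(\delta_n)$, and let $w_n\to w$ with $w$ admissible for $x$. Then $N_{\delta_n}^{x_n\circ\pi_{w_n}}$ converges weakly to a finite measure $N(S_wx,\cdot)$ that depends only on the path $S_wx$. This measure has four non-atomic marginals. It is carried by the interior points of $Q$ that are admissible for $S_wx$.
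\end{alemma}

\begin{proof}
Let $w$ have length $j$, and put $\chi_n:=\pi_{w_n}^{-1}$ and $\chi:=\pi_w^{-1}$. These maps preserve Lebesgue measure and are translations between at most $4j$ cut points. For continuous symmetric $f$ on $[0,1]^2$ with $|f|\le1$,
\begin{equation}\label{eq:cov}
\int f\,\dd\nu_{\delta_n}^{x_n\circ\pi_{w_n}}=\int f(\chi_n(s),\chi_n(t))\,|\chi_n(t)-\chi_n(s)|\;\ell_{\delta_n}^{x_n}(\dd s,\dd t).
\end{equation}
The weight $|\chi_n(t)-\chi_n(s)|$ is at most one. It equals $t-s=\int\I\{s\le v\le t\}\dd v$ unless $[s,t]$ contains a cut point. Hence
\begin{equation}\label{eq:diag}
\int_{t-s\le\epsilon}|\chi_n(t)-\chi_n(s)|\,\dd\ell_\delta^x\le(1+4j)\sup_v\ell_\delta^x\{s\le v\le t,\ t-s\le\epsilon\}.
\end{equation}

The kernel $k$ is Lipschitz and vanishes outside the unit ball. So, for large $n$, the densities of $\ell_{\delta_n}^{x_n}$ and $\ell_{\delta_n}^x$ differ by at most $K\|x_n-x\|/\delta_n$ times the density of $\ell_{3\delta_n}^x$. By \eqref{eq:diag}, (R1) and (R2) for $3\delta_n$, replacing $x_n$ by $x$ on the right of \eqref{eq:cov} changes it by $o(1)$.

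By \eqref{eq:diag} and (R2), a small neighbourhood of the diagonal then contributes arbitrarily little. Moreover, $\chi_n(s_n)\to\chi(s)$ whenever $s_n\to s$ and $s$ lies outside a finite set. By (R1), the right side of \eqref{eq:cov} thus converges to the finite limit $\int f(\chi(s),\chi(t))|\chi(t)-\chi(s)|\,\dd\ell$.

Consequently $\nu_{\delta_n}^{x_n\circ\pi_{w_n}}$ converges weakly to a finite measure $\nu$. Its marginals are non-atomic, by (R1) and because $\chi$ is injective. The choice $x_n=x$, $w_n=w$ shows that $\nu=\lim\nu_{\delta_n}^{S_wx}$. So $\nu$ depends only on $S_wx$ and is carried by $\{S_wx(s)=S_wx(t)\}$. Finally, $\nu(\dd u_1,\dd u_3)\nu(\dd u_2,\dd u_4)$ gives no mass to the boundary of $Q$, since the marginals are non-atomic. The claims follow.
\end{proof}

For any continuous path $\omega$ in $\R^{d+m}$ with first component $x$, let $N(\omega,\cdot)$ be the weak limit of $N_{\delta_n}^x$ if it exists, and zero otherwise. This defines a measurable kernel that agrees with Lemma \ref{le:stab}. We also use $P$ for the law of $Z$.

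\subsection{The limit of the algorithm}

\begin{alemma}\label{le:sym}
In the bounded case, the measure $P(\dd\omega)N(\omega,\dd q)$ is finite and is invariant under $(\omega,q)\mapsto(S_q\omega,\bar q)$.
\end{alemma}

\begin{proof}
\emph{Step 1: weighted transition densities.} For a step function $\psi:[0,r]\to\R^{d+m}$, put $\mathcal{E}(u):=\exp(\mathrm{i}\int_0^u\psi'\dd Z)$. We claim that there is a continuous function $h$ with $|h|\le p_r$ and
\[
E_x[\mathcal{E}(r)f(X(r))]=\int h(x,y)f(y)\,\dd y
\]
for bounded $f$, where $E_x$ refers to the starting point $x$.

The functions $h^\epsilon(x,y):=E_x[\mathcal{E}(r-\epsilon)\,p_\epsilon(X(r-\epsilon),y)]$ are bounded in modulus by $p_r(x,y)$. They are continuous, because the solution of \eqref{eq:sde} depends continuously in probability on $x$. The Markov property and H\"older's inequality give
\[
|h^{\epsilon/2}-h^\epsilon|\le\|\mathcal{E}(r-\epsilon/2)-\mathcal{E}(r-\epsilon)\|_{L^6}\,\|p_{\epsilon/2}(X(r-\epsilon/2),y)\|_{L^{6/5}}\le K\epsilon^{1/2}\bigl(\epsilon^{-d/10}p_r(x,y)\bigr)^{5/6}.
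\]
This is $O(\epsilon^{1/4})$, uniformly in $(x,y)$. So $h^\epsilon$ converges uniformly along dyadic $\epsilon$. Integrating against bounded continuous $f$ identifies the limit as the required $h$.

\emph{Step 2: a fixed splice.} Fix $q$ in the interior of $Q$, and let $f(\omega):=\exp(\mathrm{i}\int_0^1\psi'\dd\omega)$ for a step function $\psi$. Cut $\psi$ at $q$ into five pieces, and let $h_1,\dots,h_5$ be their kernels from Step 1. Put
\[
\kappa_\delta(q):=k_\delta(X(u_3)-X(u_1))\,k_\delta(X(u_4)-X(u_2)).
\]
The conditional law of the future increments of $Z$ depends only on the current value of $X$. Hence, as $\delta\to0$,
\begin{align}
E[\kappa_\delta(q)f(Z)]&=\int\prod_{i=1}^5h_i(x_{i-1},x_i)\;k_\delta(x_3-x_1)k_\delta(x_4-x_2)\,\dd x_1\cdots\dd x_5\notag\\
&\to\Bigl(\int k\Bigr)^2\int h_1(x_0,x)\,h_2(x,y)\,h_3(y,x)\,h_4(x,y)\,h_5(y,z)\,\dd x\,\dd y\,\dd z,\label{eq:five}
\end{align}
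by continuity, \eqref{eq:gauss} and dominated convergence. The same computation applies to $E[\kappa_\delta(\bar q)f(S_{\bar q}Z)]$, with $h_2$ and $h_4$ interchanged. The limit \eqref{eq:five} is unchanged by this interchange.

\emph{Step 3: integration over $q$.} We have $N_\delta(\dd q)=(u_3-u_1)(u_4-u_2)\kappa_\delta(q)\dd q$. The involution $q\mapsto\bar q$ preserves both Lebesgue measure and $(u_3-u_1)(u_4-u_2)$. Let $g$ be continuous with compact support in the interior of $Q$. On that support $E\kappa_\delta(q)$ and $E\kappa_\delta(\bar q)$ are uniformly bounded, by \eqref{eq:gauss}. Step 2 therefore yields
\[
E\int g(q)f(Z)\,N_\delta(\dd q)-E\int g(\bar q)f(S_qZ)\,N_\delta(\dd q)\to0 .
\]
Now $|N_\delta|\le|\nu_\delta|^2$, and $|\nu_\delta|=\int_0^1\ell_\delta([0,v]\times[v,1])\dd v$ is bounded in every $L^j$ by Lemma \ref{le:mom}. By Lemma \ref{le:stab} and uniform integrability, we may pass to the limit in both terms, and $E|N(Z,\cdot)|<\infty$. The functions $g(q)f(\omega)$ determine finite measures, which completes the proof.
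\end{proof}

Let $(Z_\theta)_{\theta\ge0}$ be the Markov jump process on path space that starts from $Z_0:=Z$ and jumps from $\omega$ to $S_q\omega$ at rate $N(\omega,\dd q)$. Let $w(\theta)$ be the word of splices made by time $\theta$, so that $Z_\theta=S_{w(\theta)}Z$. The rates involve only the factor path. Hence the words are independent of $M$ given $X$.

\begin{alemma}\label{le:rev}
The process $(Z_\theta)$ does not explode, and $(Z_0,Z_\theta)$ has the same law as $(Z_\theta,Z_0)$ for every $\theta$. In particular, the process is stationary.
\end{alemma}

\begin{proof}
Admissible splices do not change $\|X\|$. We may therefore restrict $P$ to $\{\|X\|<R\}$, where Lemma \ref{le:sym} applies, and let $R\to\infty$ at the end. Let $\mathcal{N}(\omega,\cdot)$ be the image of $N(\omega,\cdot)$ under $q\mapsto S_q\omega$. The probability of making exactly $j$ jumps by time $\theta$, through the states $\omega_0,\dots,\omega_j$, is
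\[
P(\dd\omega_0)\prod_{i=1}^j\mathcal{N}(\omega_{i-1},\dd\omega_i)\int_{\theta_0+\dots+\theta_j=\theta}\exp\Bigl(-\sum_{i=0}^j\theta_i|N(\omega_i,\cdot)|\Bigr)\dd\theta_1\cdots\dd\theta_j ,
\]
where all $\theta_i\ge0$. Applying Lemma \ref{le:sym} $j$ times shows that this measure is unchanged when the order of the states is reversed. Summing over $j$, the pair $(Z_0,Z_\theta)$ has a symmetric law on the event of no explosion by time $\theta$. On that event the law of $Z_\theta$ is thus at most $P$. The expected number of jumps by time $\theta$ is then at most $\theta E|N(Z,\cdot)|<\infty$, which excludes explosion.
\end{proof}

The law of the process does not depend on the subsequence used to define $N$. Indeed, $N(Z,\cdot)$ is determined a.s.\ by the limits $\ell_0$, and by stationarity the process does not visit $P$-null sets.

\begin{alemma}\label{le:rich}
For $\lambda\in(0,1)$, let $Q_\lambda:=\{q:u_1<\lambda<u_4\}$. The first time $\theta_\lambda$ at which the process makes a splice in $Q_\lambda$ is a.s.\ finite.
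\end{alemma}

\begin{proof}
We first show that $N(Z,Q_\lambda)>0$ a.s. For this we may assume the bounded case. Divide $[\lambda-2\epsilon,\lambda+2\epsilon]$ into consecutive intervals $I_1,\dots,I_4$ of length $\epsilon$, and put $Y_\epsilon:=\ell(I_1\times I_3)\,\ell(I_2\times I_4)$. If $Y_\epsilon>0$, then $N(Z,Q_\lambda)>0$. By (R1), $\ell$ and $\ell_0$ agree a.s.\ on these two rectangles.

Let $(\mathcal{F}_u)$ be the augmented filtration of $W$, and let $2\epsilon<r<\lambda$. Lemma \ref{le:mom} and the Markov property give
\[
E(Y_\epsilon^2|\mathcal{F}_{\lambda-r})\le K\epsilon^{2(4-d)} .
\]
For a lower bound, use \eqref{eq:five} with $\psi=0$, Fatou's lemma and \eqref{eq:gauss}. Restricting $u_i$ to the middle half of $I_i$ and $|x-y|$ to $[0,\epsilon^{1/2}]$ gives
\[
E(Y_\epsilon|\mathcal{F}_{\lambda-r})\ge K^{-1}\epsilon^4\epsilon^{-3d/2}\epsilon^{d/2}=K^{-1}\epsilon^{4-d}.
\]
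By the Cauchy--Schwarz inequality, $P(Y_\epsilon>0|\mathcal{F}_{\lambda-r})\ge K^{-1}$, with $K$ independent of $\epsilon$ and $r$. The event $D:=\{Y_{1/j}>0\text{ for infinitely many }j\}$ therefore satisfies $P(D|\mathcal{F}_{\lambda-r})\ge K^{-1}$. The Brownian filtration is continuous, so $D\in\mathcal{F}_{\lambda+}=\mathcal{F}_{\lambda-}$. Letting $r\to0$ gives $\I_D\ge K^{-1}$ a.s., so that $P(D)=1$.

By stationarity and the ergodic theorem, $\int_0^\infty N(Z_\theta,Q_\lambda)\dd\theta=\infty$ a.s. On the other hand, $E\int_0^{\theta_\lambda}N(Z_\theta,Q_\lambda)\dd\theta=P(\theta_\lambda<\infty)\le1$. Hence $\theta_\lambda<\infty$ a.s.
\end{proof}

\subsection{Proofs of Theorems \ref{th:valid} and \ref{th:power}}\label{s:pf12}

\begin{proof}[Proof of Theorem \ref{th:valid}]
It suffices to prove the claims along a further subsequence of any subsequence. We may thus assume that the convergences in Assumption \ref{as:data} hold a.s.\ and that $X$ is a.s.\ regular. Fix such an outcome, together with the value of $\xi$.

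Record the state of the algorithm as the word $w_n$ of accepted points $(t_1,\dots,t_4)/n$. The current factor path is then $\hat X_n\circ\pi_{w_n}$, and the current partial sums are $S_{w_n}(M_n,U_n)$. In one step, the probability of accepting a draw in $\dd q$ is exactly
\[
\delta_n^{2d}\,N_{\delta_n}^{\hat X_n\circ\pi_{w_n}}(\dd q).
\]
Give each step the duration $\delta_n^{2d}$, and suppose that $w_n\to w$ with $w$ admissible. By Lemma \ref{le:stab}, the geometric waiting time converges in law to an exponential time with rate $|N(S_wZ,\cdot)|$, which is infinite if the rate is zero. If the rate is positive, the accepted point is independent of the waiting time and converges in law to a draw from the normalized measure $N(S_wZ,\cdot)$. Rounding moves each coordinate by at most $1/n$, and the extended limit word is again admissible.

By induction and the extended continuous mapping theorem, any finite number of waiting times and splices converge jointly. The limit process does not explode and a.s.\ does not jump at a given time. This has two consequences. First, the word $w_n^\circ$ of the preliminary run converges in law to $w(T)$. Second, for almost every value $w$ of $w(T)$ and any $w_n\to w$, the word after a further run from $w_n$ converges in law to $w(2T)$ given $w(T)=w$.

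Put $Z^\circ:=Z_T$. For admissible $w$ we have $S_wV=\int\Sigma(S_wX)\dd u$. So $S_{w(2T)}(M,V)$ is the same function of $Z_{2T}$ as $(M,V)$ is of $Z$, and we write $\tau(Z):=\tau(M,V)$. By stationarity, $\tau$ is a.s.\ continuous at $S_{w(2T)}(M,V)$. Apply \eqref{eq:cont} and the extended continuous mapping theorem, and then integrate over the fixed outcome. This gives
\[
p_n^*\wto1-F(\tau(Z)+\xi),
\]
where $F$ is the cdf of $\tau(Z_{2T})+\xi^*$ given $Z^\circ$. By Lemma \ref{le:rev}, $Z$ and $Z_{2T}$ have the same law given $Z^\circ$. Hence $F$ is also the conditional cdf of $\tau(Z)+\xi$. It is continuous, so the limit is uniform. For bounded continuous $f$, the same argument gives $E^*f(M_n^*,U_n^*)\wto E(f(M,V)|Z^\circ)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
The statistics do not depend on $\mu$, so we compute them with $\mu=0$. Then $(M_n,U_n)\pto(Y,V)$, where
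\[
Y(u)=M(u)+c\,e\max(u-\lambda,0)\quad\text{under \eqref{eq:break}},\qquad Y(u)=\int_0^u\exp\{-c(u-v)\}\,\dd M(v)\quad\text{under \eqref{eq:ur}}.
\]
The convergence of the words in the preceding proof used only the factor estimates. With $w:=w(2T)$, Markov's inequality therefore gives
\[
\limsup_nP(p_n^*>\alpha)\le\alpha^{-1}P\bigl(\tau(S_wY,S_wV)+\xi^*\ge\tau(Y,V)+\xi\bigr).
\]
We show that $\tau(Y,V)-\tau(S_wY,S_wV)\pto\infty$ as $c\to\infty$ on the event $\{\theta_\lambda\le2T\}$, taking $\lambda=1/2$ in the unit root case. Lemma \ref{le:rich} then completes the proof. We use the fact that each new splice a.s.\ avoids any given finite set of points, because the marginals of $N$ are non-atomic.

\emph{CUSUM test.} Let $D:=\pi_w^{-1}[\lambda,1)$ be the set of new positions of the post-break times. As $c\to\infty$, $\tau(Y,V)/c\to\lambda(1-\lambda)$, while
\[
\tau(S_wY,S_wV)/c\to\sup_u\bigl|\lambda\,\mathrm{Leb}(D\cap[0,u])-(1-\lambda)\,\mathrm{Leb}([0,u]\setminus D)\bigr|.
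\]
This limit is strictly below $\lambda(1-\lambda)$ unless $D$ is an initial or a terminal interval. Before time $\theta_\lambda$, the set of post-break positions is $[\lambda,1)$. The splice at $\theta_\lambda$ puts some post-break times ahead of some pre-break times and leaves both ends of $[0,1]$ in place. The set then has at least two boundary points in $(0,1)$. Later splices avoid these points, so they remain boundary points. The inequality is therefore strict.

\emph{Dickey--Fuller test.} We work with the selected coordinate and let $c\to\infty$. Integration by parts and uniform continuity of $M$ give $\|Y\|\to0$, and so $\|S_wY\|\to0$. The numerator of \eqref{eq:df} thus tends to $-V(1)/2$ for both paths. It\^o's formula, $Y(1)^2=-2c\int Y^2\dd u+2\int Y\dd M+V(1)$, gives $c\int Y^2\dd u\pto V(1)/2$. Moreover,
\begin{equation}\label{eq:small}
\sup_u\Bigl|\int_0^uY(v)\,\dd v\Bigr|=\|M-Y\|/c=O(1/c).
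\end{equation}
It follows that $DF(Y,V)/c\pto-1$.

Write $S_wY=Y\circ\pi_w+\eta$, where $\eta$ is constant on each interval on which $\pi_w$ is a translation. By \eqref{eq:small}, the projection of $Y\circ\pi_w$ on the functions that are affine on each of these intervals has norm $O(1/c)$. By Pythagoras' theorem, $c$ times the denominator of $DF(S_wY,S_wV)$ equals
\[
V(1)/2+o_p(1)+\bigl(c^{1/2}\|\eta-\mathcal{P}\eta\|_{L^2}+o(1)\bigr)^2 .
\]
The first splice joins two distinct original times $s,s'\in(0,1)$, and later splices avoid this joint. There $\eta$ jumps by $Y(s)-Y(s')$. The only affine step functions are the constants. So $\|\eta-\mathcal{P}\eta\|_{L^2}\ge K_w^{-1}|Y(s)-Y(s')|$, where $K_w$ depends only on $w$.

Given $(X,w)$, \eqref{eq:dec} shows that $c^{1/2}(Y(s)-Y(s'))$ is Gaussian. Its variance tends to the relevant diagonal entry of $\{\Lambda(X(s))+\Lambda(X(s'))\}/2$, which is positive. Whatever its mean, it is therefore bounded away from zero in probability. Hence $DF(S_wY,S_wV)/c+1$ is positive and bounded away from zero in probability. Since $\tau=-DF$, this is the required divergence.
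\end{proof}

\subsection{Proofs of Theorem \ref{th:no} and Corollary \ref{co:iff}}

Here $d$ is unrestricted. The following facts are classical for Brownian motion. We include the argument for diffusions.

\begin{alemma}\label{le:inj}
Let Assumption \ref{as:model} hold. If $d\ge2$, then a.s.\ $X$ is injective on a Borel subset of $[0,1]$ of full Lebesgue measure. If $d\ge4$, then a.s.\ $X$ is injective on $[0,1]$.
\end{alemma}

\begin{proof}
We may assume the bounded case. Suppose that, from some starting point $x$, $X$ visits a compact set $F$ during $[\epsilon,1]$ with positive probability. Let $\vartheta\ne0$ be the sub-probability law of its position at the first such visit. By the strong Markov property and \eqref{eq:gauss},
\[
\int\vartheta(\dd y)\int_0^1\varphi_{r/K}(z-y)\,\dd r\le K\int_\epsilon^2p_r(x,z)\,\dd r\le K_\epsilon
\]
for almost every $z$. The left side is lower semicontinuous in $z$, so it is at most $K_\epsilon$ everywhere.

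For $d\ge2$ this is impossible when $F$ is a single point. So for each $u$, a.s.\ $X$ never returns to $X(u)$ after time $u$. Fubini's theorem gives the first claim.

For $d\ge4$ the bound implies $\iint|z-y|^{-2}\vartheta(\dd y)\vartheta(\dd z)<\infty$. A compact set of finite two-dimensional Hausdorff measure carries no non-zero measure with this property (Mattila, 1995, Theorem 8.7). Now cover $X([0,u])$ by the images of $j$ intervals of equal length. The sum of the squared diameters has bounded expectation as $j\to\infty$. By Fatou's lemma, $X([0,u])$ a.s.\ has finite two-dimensional Hausdorff measure. By the Markov property, a.s.\ $X$ avoids $X([0,u])$ after time $u$, for every rational $u$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:no}]
\emph{Step 1: the unconditional law of the bootstrap.} Fix a drift for which the bootstrap is valid. Let $f$ be bounded and continuous, put $\Delta_n:=f(M_n^*,U_n^*)-f(M_n,U_n)$, and apply validity to $\tau=\epsilon f$. Then
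\[
E\Phi(\epsilon\Delta_n/\sqrt2)=Ep_n^*\to1/2 .
\]
Expanding $\Phi$ at zero gives $\limsup_n|E\Delta_n|\le K\epsilon^2$. Since $\epsilon$ is arbitrary, $(M_n^*,U_n^*)\wto(M,V)$ unconditionally.

Let $P$ now refer to the drift $b_0$. Under $P$ the sequence $(Z,M_n^*,U_n^*)$ is tight. Let $(Z,M^*,V^*)$ be a weak limit along a subsequence. Put $X^*:=H(\dd V^*/\dd u)$ and $Z^*:=(X^*,M^*)$. Then $Z^*$ has law $P$, and $V^*=\int\Sigma(X^*)\dd u$. Degeneracy follows once we show that $Z^*=Z$ a.s.

\emph{Step 2: likelihood ratios are preserved.} This is a form of the classical link between sufficiency and likelihood ratios. Put
\[
\Omega:=A-C\Sigma^{-1}C',\qquad X^\perp:=X-x_0-\int b_0\,\dd u-\int C\Sigma^{-1}\dd M .
\]
The matrix $\Omega$ is positive definite. The local martingale $X^\perp$ is orthogonal to $M$, and $\dd\langle X^\perp\rangle=\dd\langle X^\perp,X\rangle=\Omega\,\dd u$. For a compactly supported Lipschitz function $\gamma:\R^d\to\R^d$, let
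\[
L_\gamma(Z):=\exp\Bigl(\int_0^1\gamma(X)'\dd X^\perp-\frac12\int_0^1(\gamma'\Omega\gamma)(X)\,\dd u\Bigr).
\]
In case (c), $\gamma$ may also depend on $u$. By Girsanov's theorem, $L_\gamma$ is the density, with respect to $P$, of the law of $Z$ under the drift $b_0+\Omega\gamma$. It is square integrable, because $\gamma'\Omega\gamma$ is bounded.

In the sampled design the data are a function of $Z$. So the law of $(M_n^*,U_n^*)$ given $Z$ is the same for every drift. Step 1, applied to $b_0+\Omega\gamma$, gives
\[
E[L_\gamma(Z)f(M_n^*,U_n^*)]\to E[L_\gamma(Z)f(M,V)]=E[L_\gamma(Z^*)f(M^*,V^*)].
\]
Along the subsequence, the left side also tends to $E[L_\gamma(Z)f(M^*,V^*)]$, as one sees by approximating $L_\gamma$ in $L^1(P)$ by bounded continuous functions. Hence $E(L_\gamma(Z)|Z^*)=L_\gamma(Z^*)$. The variables $L_\gamma(Z)$ and $L_\gamma(Z^*)$ have the same second moment, so they are equal a.s. Using both $\gamma$ and $-\gamma$, we obtain, a.s.,
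\begin{equation}\label{eq:two}
\int_0^1(\gamma'\Omega\gamma)(X)\,\dd u=\int_0^1(\gamma'\Omega\gamma)(X^*)\,\dd u,\qquad\int_0^1\gamma(X)'\dd X^\perp=\int_0^1\gamma(X^*)'\dd X^{*\perp}.
\end{equation}
These identities hold simultaneously for a countable family $\mathcal{G}$ of functions $\gamma$. We choose $\mathcal{G}$ so that every compactly supported continuous function is a uniform limit of members with supports in a common compact set.

\emph{Step 3: $X^*=X$.} The first identity in \eqref{eq:two} shows that $X$ and $X^*$ have the same occupation measure. In case (a), both paths are injective by Lemma \ref{le:inj}. They start at $x_0$ and have the same range, namely the support of that measure. So $X^{-1}\circ X^*$ is a homeomorphism of $[0,1]$ that fixes zero and preserves Lebesgue measure. It must be the identity.

In case (b), $V^*=V$, and hence $X^*=X$. In case (c), the paths $(u,X(u))$ and $(u,X^*(u))$ have the same occupation measure, so the graphs of $X$ and $X^*$ coincide.

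\emph{Step 4: $M^*=M$.} Substitute \eqref{eq:dec} in the second identity of \eqref{eq:two} and cancel the terms that are functions of $X=X^*$. This leaves
\begin{equation}\label{eq:wiener}
\int_0^1g'C\Sigma^{-1}\dd M^\perp=\int_0^1g'C\Sigma^{-1}\dd M^{*\perp}
\end{equation}
for $g=\gamma(X)$ with $\gamma\in\mathcal{G}$. Condition on $X$. Each of $M^\perp$ and $M^{*\perp}$ is then Gaussian as described after \eqref{eq:dec}, and both sides of \eqref{eq:wiener} are Wiener integrals. The set of $g\in L^2([0,1];\R^d)$ for which \eqref{eq:wiener} holds a.s.\ is therefore closed.

In cases (a) and (b), $X$ is injective on a Borel set of full measure and has a Borel inverse on its image. So every $g\in L^2$ equals $\gamma(X)$ almost everywhere, for some $\gamma$ that is square integrable with respect to the occupation measure. The family $\mathcal{G}$ is dense among such $\gamma$. In case (c) the same argument applies to the injective path $(u,X(u))$. Thus \eqref{eq:wiener} holds for every $g\in L^2$.

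Since leverage has full rank, we may take $g=C(C'C)^{-1}\Sigma e\,\I_{[0,u]}$ for any $e\in\R^m$. This gives $e'M^\perp(u)=e'M^{*\perp}(u)$. Hence $M^*=M$, and the bootstrap is degenerate.

\emph{Step 5: power.} By degeneracy, both $\tau(M_n^*,U_n^*)$ and $\tau(M_n,U_n)$ converge in probability to $\tau(M,V)$. So $p_n^*-\Phi(-\xi)\pto0$ under the null hypothesis, and hence under contiguous alternatives. The variable $\Phi(-\xi)$ is uniform.

Under \eqref{eq:break} with $\mu=0$, the data are the sampled increments of $M(u)+c\,e\max(u-\lfloor n\lambda\rfloor/n,0)$. Given $X$, this is a Cameron--Martin shift of $M^\perp$ with squared norm at most $c^2\int_0^1e'\Lambda(X)^{-1}e\,\dd u$. This bound is a.s.\ finite and does not depend on $n$, so these alternatives are contiguous.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:iff}]
By Girsanov's theorem, every drift in $\mathcal{B}$ satisfies Assumption \ref{as:model}. If $d\le3$, then (i) follows from Lemma \ref{le:proxy} and Theorems \ref{th:valid} and \ref{th:power}, on taking $T$ and then $c$ large. If $d\ge4$, Theorem \ref{th:no}(a) excludes (i).
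\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aronson, D.~G. (1968), ``Non-Negative Solutions of Linear Parabolic Equations'', \emph{Annali della Scuola Normale Superiore di Pisa} 22, 607--694.

Beare, B.~K. (2018), ``Unit Root Testing with Unstable Volatility'', \emph{Journal of Time Series Analysis} 39, 816--835.

Besag, J. and P. Clifford (1989), ``Generalized Monte Carlo Significance Tests'', \emph{Biometrika} 76, 633--642.

Besag, J. and D. Mondal (2013), ``Exact Goodness-of-Fit Tests for Markov Chains'', \emph{Biometrics} 69, 488--496.

Boswijk, H.~P., G. Cavaliere, I. Georgiev and A. Rahbek (2021), ``Bootstrapping Non-Stationary Stochastic Volatility'', \emph{Journal of Econometrics} 224, 161--180.

Carlstein, E., K.-A. Do, P. Hall, T. Hesterberg and H.~R. K\"unsch (1998), ``Matched-Block Bootstrap for Dependent Data'', \emph{Bernoulli} 4, 305--328.

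Cavaliere, G. and I. Georgiev (2020), ``Inference Under Random Limit Bootstrap Measures'', \emph{Econometrica} 88, 2547--2574.

Cavaliere, G. and A.~M.~R. Taylor (2009), ``Heteroskedastic Time Series with a Unit Root'', \emph{Econometric Theory} 25, 1228--1276.

Choi, Y., S. Jacewitz and J.~Y. Park (2016), ``A Reexamination of Stock Return Predictability'', \emph{Journal of Econometrics} 192, 168--189.

Diaconis, P. and D. Freedman (1980), ``De Finetti's Theorem for Markov Chains'', \emph{Annals of Probability} 8, 115--130.

Dvoretzky, A., P. Erd\H{o}s and S. Kakutani (1950), ``Double Points of Paths of Brownian Motion in $n$-Space'', \emph{Acta Scientiarum Mathematicarum (Szeged)} 12, 75--81.

Geman, D., J. Horowitz and J. Rosen (1984), ``A Local Time Analysis of Intersections of Brownian Paths in the Plane'', \emph{Annals of Probability} 12, 86--107.

Hansen, B.~E. (1995), ``Regression with Nonstationary Volatility'', \emph{Econometrica} 63, 1113--1132.

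Heinrichs, F. and F. Mies (2026), ``Self-Normalised Change Point Tests That Remain Pivotal under Non-Stationarity'', arXiv:2610.39404.

Ibragimov, R., J. Kim and A. Skrobotov (2020), ``New Robust Inference for Predictive Regressions'', arXiv:2006.01191.

Kandel, D., Y. Matias, R. Unger and P. Winkler (1996), ``Shuffling Biological Sequences'', \emph{Discrete Applied Mathematics} 71, 171--185.

Mattila, P. (1995), \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge: Cambridge University Press.

Nelson, D.~B. (1990), ``ARCH Models as Diffusion Approximations'', \emph{Journal of Econometrics} 45, 7--38.

Pemantle, R., Y. Peres, J. Pitman and M. Yor (2001), ``Where Did the Brownian Particle Go?'', \emph{Electronic Journal of Probability} 6; arXiv:math/0404097.

Rosen, J. (1987), ``Joint Continuity of the Intersection Local Times of Markov Processes'', \emph{Annals of Probability} 15, 659--675.

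Warren, J. and M. Yor (1998), ``The Brownian Burglar: Conditioning Brownian Motion by Its Local Time Process'', \emph{S\'eminaire de Probabilit\'es} XXXII, 328--342.

\endgroup
\end{document}
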